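# A Short Proof of Consistency in Adaptive Stochastic Root-Finding

Claude

*Autonomous unpublished manuscript*

*Abstract:* Joseph, Tian and Wu (2007) proved the consistency of likelihood-based root estimates in a normal linear model whose variance depends on the root. They assume that the model is correct, the design and parameter spaces are bounded, the slope is bounded away from zero, the variance function and its derivatives are bounded, and the design is nondegenerate. This article gives a short, self-contained proof under the same assumptions. Two elementary properties of the normal density yield their theorem. The same two properties yield consistency directly, with a rate and without a uniform law of large numbers. The argument also shows that, in this model, sampling at the current estimate of the root converges even though the resulting design is degenerate.

*Key words and phrases:* Consistency, Hellinger affinity, maximum likelihood, sequential design, stochastic approximation.

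## 1. Introduction

In process control, bioassay and sensitivity testing, one often needs the input at which a noisy response meets a target on average. Formally, a response $Y$ with unknown mean $M(x)$ can be observed at any chosen $x$, and the aim is to solve $M(\theta)=0$. In an adaptive design, each input is selected after the earlier responses have been seen.

Robbins and Monro (1951) gave a recursion for this problem that needs no model for $M$. Wu (1985, 1986) proposed fitting a parametric model by maximum likelihood and sampling next at the fitted root, a scheme whose convergence was studied by Ying and Wu (1997). Joseph, Tian and Wu (2007), hereafter JTW, let the model variance grow with the distance from the root, so that remote observations count for less. Their main theoretical result, their Theorem 1, verifies three conditions on the likelihood. They deduce consistency from it through a lemma that rests on the uniform $L_1$ law of large numbers of Datta (1997).

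We prove both the theorem and the consistency statement from two facts about the normal density: a bound on its Hellinger affinity and a Lipschitz bound on its logarithm. The main simplification is that the log-likelihood never has to be shown to be close to its conditional mean. A one-sided bound is enough, and the square root of the likelihood ratio supplies one. Beyond a Gaussian integral and conditioning, the only probabilistic tools are the inequalities of Jensen and Markov.

The square-root device is not new. It is standard in density estimation; see Barron and Cover (1991), van de Geer (2000) and Zhang (2006), who attributes a version in expectation to Barron and Li. Closest to our argument are the versions for adaptively collected data in Agarwal, Kakade, Krishnamurthy and Sun (2020, Appendix E) and Wang, Zhou, Wu, Kallus and Sun (2023, Appendix E). Those use a decoupling inequality and, for infinite models, bracketing. Here neither is needed, because the squared error of the fitted mean can be placed directly in the exponent. We know of no earlier application of the device to JTW's theorem. None of the cited results is used in our proofs.

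Section 2 gives the model and the two facts, and Section 3 specifies the estimators. The convergence results are in Section 4, followed by concluding remarks in Section 5. Proofs are in the Appendix.

## 2. Modeling

We work in the independent error model of JTW, Section 7. The parameter is $\phi=(\beta,\gamma,\tau,\lambda)\in\Theta\subset\mathbb R^4$, and the root is $\theta=\gamma/\beta$. The input $x_i\in\mathcal E\subset\mathbb R$ is a measurable function of $Y_1,\ldots,Y_{i-1}$. Given these responses, $Y_i$ has density $f(y,x_i,\phi)$, where $f(\cdot,x,\phi)$ is normal with mean $\beta x-\gamma$ and variance

$$s^2(x,\phi)=\sigma^2+\tau^2w(x,\theta,\lambda),\qquad w(x,\theta,\lambda)=R(x,\theta,\lambda)(x-\theta)^2.$$

The constant $\sigma>0$ and the function $R\ge0$ are known. Probabilities and expectations refer to the true value $\phi_0\in\Theta$. The letter $C$ denotes constants that do not depend on $n,x,y$ or $\phi$, and may change from line to line.

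**Assumption A.** *The sets $\mathcal E$ and $\Theta$ are bounded, $\beta>d>0$ on $\Theta$, and $w$, $\partial w/\partial\theta$ and $\partial w/\partial\lambda$ are bounded uniformly in $x$ and $\phi$.*

This is JTW's assumption. We read the derivative bounds as they are used in the mean value step (A.5)–(A.6) of that paper. That is, they hold in absolute value on the segments joining points of $\Theta$ within some fixed distance of each other. When $\Theta$ is convex, these segments lie in $\Theta$.

The assumption on $w$ enters only through the bounds

$$\sigma^2\le s^2(x,\phi)\le V,\qquad |s^2(x,\phi)-s^2(x,\phi')|\le C|\phi-\phi'|, \tag{2.1}$$

where $V$ is a constant. For nearby $\phi,\phi'$, the second bound follows from the mean value theorem, since $\gamma/\beta$ has bounded gradient. For the other pairs it follows from the first bound.

Put $c=1/(8V)$, and denote the error in the mean by

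$$\Delta(x,\phi)=(\beta-\beta_0)x-(\gamma-\gamma_0).$$

**Lemma 1.** *Under Assumption A, for all $x\in\mathcal E$, $y\in\mathbb R$ and $\phi,\phi'\in\Theta$,*

$$\int\sqrt{f(y,x,\phi)f(y,x,\phi_0)}\,dy\le e^{-c\Delta(x,\phi)^2}, \tag{2.2}$$

$$|\log f(y,x,\phi)|\le C(1+y^2),\qquad \Big|\log\frac{f(y,x,\phi)}{f(y,x,\phi')}\Big|\le C(1+y^2)|\phi-\phi'|. \tag{2.3}$$

## 3. Estimation

Let $\ell_n(\phi)=\sum_{i=1}^n\log f(Y_i,x_i,\phi)$. We consider any measurable estimators $\hat\phi_n\in\Theta$ such that

$$\ell_n(\hat\phi_n)\ge\ell_n(\phi_0)-K \tag{3.1}$$

for a fixed constant $K$, and we write $\hat\theta_n=\hat\gamma_n/\hat\beta_n$.

A maximum likelihood estimator (MLE) satisfies (3.1) with $K=0$. If a prior density $\pi$ is bounded and $\pi(\phi_0)>0$, a maximum-a-posteriori (MAP) estimator satisfies it with $K=\log\{\sup\pi/\pi(\phi_0)\}$. This includes JTW's prior whenever its support contains $\phi_0$. One argument will therefore cover both estimators.

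The error of the fitted line is measured by $Q_n(\phi)=\sum_{i=1}^n\Delta(x_i,\phi)^2$, and that of its coefficients by $D(\phi)=(\beta-\beta_0)^2+(\gamma-\gamma_0)^2$. Let $u_n=n^{-1}\sum_{i=1}^n x_i^2$ and $\bar x_n=n^{-1}\sum_{i=1}^n x_i$. Let $\kappa_n$ be the smaller eigenvalue of $G(u_n,\bar x_n)$, where

$$G(u,v)=\begin{pmatrix}u&-v\\-v&1\end{pmatrix}.$$

Since $Q_n(\phi)/n$ is the quadratic form of $G(u_n,\bar x_n)$ at $(\beta-\beta_0,\gamma-\gamma_0)$, we have

$$Q_n(\phi)\ge n\kappa_nD(\phi). \tag{3.2}$$

## 4. Convergence

JTW's condition on the design is

$$P\{(u_n,\bar x_n)\in B_1\cup B_2\cup B_3\}\to1. \tag{4.1}$$

Here, for positive constants $\delta_1<1$, $\delta_2$, $\delta_{31}$ and $\delta_{32}$,

$$B_1=\{u=1,\ |v|<\delta_1\},\qquad B_2=\{u\ne1,\ u>\delta_2,\ v=0\},$$

$$B_3=\{u\ne1,\ v\ne0,\ u>\delta_{31},\ h_\pm>\delta_{32}\},$$

with

$$h_\pm=\frac1{1+z_\pm}\Big\{u-\frac{2v^2}{1-u}+\frac{2v^2+1-u}{1-u}\,z_\pm\Big\},\qquad z_\pm=\frac{\big(|1-u|\pm\sqrt{(1-u)^2+4v^2}\big)^2}{4v^2}.$$

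As in their proof, the inequality for $h_\pm$ is required for both signs.

These sets simply express a lower bound on the eigenvalues of $G(u,v)$. On $B_1$ the eigenvalues are $1\pm v$, and on $B_2$ they are $u$ and $1$. On $B_3$ the eigenvectors are $(1,t)'$ with $(1-u)t=v(1-t^2)$, so that $t^2=z_\pm$. The corresponding eigenvalues are $(u-2vt+t^2)/(1+t^2)$, which become $h_\pm$ on substituting $t=v(1-t^2)/(1-u)$ in the term $2vt$. Thus (4.1) implies

$$P(\kappa_n\ge\delta)\to1,\qquad \delta=\min(1-\delta_1,\delta_2,\delta_{32})>0. \tag{4.2}$$

Let $k(x,\phi)=\int\{\log f(y,x,\phi)\}f(y,x,\phi_0)\,dy$. The following is JTW's Theorem 1, with its three conclusions written out. Parameters range over $\Theta$, and the $e_i$ over $\mathcal E$.

**Theorem 1.** *Under Assumption A, statements* (ii) *and* (iii) *below hold. If the design satisfies* (4.1), *then* (i) *holds as well.*

(i) *For each $\varepsilon>0$ there is an $\eta>0$ such that*

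$$P\Big\{\inf_{D(\phi)>\varepsilon}\frac1n\sum_{i=1}^n\big[k(x_i,\phi_0)-k(x_i,\phi)\big]>\eta\Big\}\to1.$$

(ii) *For both $g=f$ and $g=\log f$,*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{e_1,\ldots,e_n}\frac1n\sum_{i=1}^n\int\Big(\sup_\phi|g(y,e_i,\phi)|-M\Big)_+f(y,e_i,\phi_0)\,dy=0.$$

(iii) *We have*

$$\lim_{\rho\to0}\limsup_{n\to\infty}\sup_{e_1,\ldots,e_n,\phi}\frac1n\sum_{i=1}^n\int\sup_{|\phi'-\phi|^2\le\rho}\Big|\log\frac{f(y,e_i,\phi')}{f(y,e_i,\phi)}\Big|\,f(y,e_i,\phi_0)\,dy=0.$$

JTW state (ii) for $f$ and verify it for $\log f$, so we include both.

The purpose of Theorem 1 in JTW is to obtain consistency. The next theorem obtains it straight from Lemma 1 above, without passing through (i)–(iii).

**Theorem 2.** *Under Assumption A and* (3.1), *every adaptive design satisfies*

$$E\,Q_n(\hat\phi_n)\le C\log n,\qquad n\ge2. \tag{4.3}$$

*If also $n\kappa_n/\log n\to\infty$ in probability, then $\hat\beta_n$, $\hat\gamma_n$ and $\hat\theta_n$ are consistent. In particular they are consistent under* (4.1), *in which case their errors are $O_P(\sqrt{n^{-1}\log n})$.*

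Comparing the smallest eigenvalue with a logarithm is familiar from Lai and Wei (1982) for least squares, and from Chen, Hu and Ying (1999) for generalized linear models.

Because (4.3) places no condition on the design, it also applies when each estimate of the root is used as the next input. The following consequence is not needed for Theorems 1 and 2.

**Corollary 1.** *Suppose that Assumption A and* (3.1) *hold, and that $x_{n+1}=\hat\theta_n\in\mathcal E$ for every $n\ge1$. Then $E|x_n-\theta_0|\to0$, and $\kappa_n\to0$ in probability.*

Thus (4.1) fails for the unmodified procedure. JTW suggest truncating the inputs to enforce (4.1). The corollary shows that, in this model, convergence to the root does not require such a modification.

## 5. Conclusions

JTW's theorem and the consistency of their MLE and MAP estimators all follow from (2.2) and (2.3). The affinity bound replaces the explicit Kullback–Leibler computation. Viewing the log density as a polynomial in $y$ replaces the separate tail and derivative estimates. The single inequality (A.2) below replaces the uniform law of large numbers and the lemma built on it.

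Like the original result, ours concern the correctly specified independent error model. They do not cover a nonlinear true mean, dependent errors, or the estimation of $\tau$ and $\lambda$.

## Appendix

**Proof of Lemma 1.**

Write $s=s(x,\phi)$, $s_0=s(x,\phi_0)$ and $\Delta=\Delta(x,\phi)$. Completing the square shows that the integral in (2.2) equals

$$\Big(\frac{2ss_0}{s^2+s_0^2}\Big)^{1/2}\exp\Big\{-\frac{\Delta^2}{4(s^2+s_0^2)}\Big\}.$$

Since $2ss_0\le s^2+s_0^2\le2V$, this proves (2.2). Next,

$$-2\log f(y,x,\phi)=\log(2\pi s^2)+s^{-2}(y-\beta x+\gamma)^2$$

is a quadratic polynomial in $y$. By (2.1) and the boundedness of $\mathcal E$ and $\Theta$, the functions $\log s^2$, $s^{-2}$ and $\beta x-\gamma$ are bounded and Lipschitz in $\phi$, uniformly in $x$. So are the three coefficients of the polynomial, and (2.3) follows. ∎

**Proof of Theorem 1.**

By Jensen's inequality and (2.2),

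$$k(x,\phi_0)-k(x,\phi)\ge-2\log\int\sqrt{f(y,x,\phi)f(y,x,\phi_0)}\,dy\ge2c\,\Delta(x,\phi)^2.$$

By (3.2), the infimum in (i) is therefore at least $2c\kappa_n\varepsilon$. In view of (4.2), statement (i) holds with $\eta=c\delta\varepsilon$.

The normal densities $f(\cdot,x,\phi_0)$ have uniformly bounded fourth moments. Both choices of $g$ satisfy $|g|\le C(1+y^2)$, by (2.3) and $f\le1/\sigma$. Since $(z-M)_+\le z^2/M$, each integral in (ii) is at most $C/M$. By (2.3), each integral in (iii) is at most $C\sqrt\rho$. ∎

**Proof of Theorem 2.**

Define

$$U_n(\phi)=\tfrac12\{\ell_n(\phi)-\ell_n(\phi_0)\}+c\,Q_n(\phi),\qquad U_0=0.$$

For fixed $\phi$, inequality (2.2) says that $\exp\{U_i(\phi)-U_{i-1}(\phi)\}$ has conditional mean at most one given $Y_1,\ldots,Y_{i-1}$. Hence

$$E\,e^{U_n(\phi)}\le1. \tag{A.1}$$

Partition $\mathbb R^4$ into cubes of side $1/n$, and choose one point of $\Theta$ from each cube that meets $\Theta$. This gives a nonrandom set $T$ of at most $Cn^4$ points, and every point of $\Theta$ is within $2/n$ of $T$.

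By (2.3) and the boundedness of $\mathcal E$ and $\Theta$, the function $U_n$ is Lipschitz with constant $C\sum_{i=1}^n(1+Y_i^2)$. Together with (3.1), this gives

$$c\,Q_n(\hat\phi_n)-\frac K2\ \le\ U_n(\hat\phi_n)\ \le\ \log\sum_{\phi\in T}e^{U_n(\phi)}+\frac Cn\sum_{i=1}^n(1+Y_i^2). \tag{A.2}$$

By Jensen's inequality, (A.1) and $EY_i^2\le C$, the right side has expectation at most $\log|T|+C\le4\log n+C$. This proves (4.3).

Markov's inequality and (3.2) now give $n\kappa_nD(\hat\phi_n)=O_P(\log n)$. The remaining assertions follow from this, from (4.2), and from the fact that $\gamma/\beta$ is a Lipschitz function of $(\beta,\gamma)$ on $\Theta$. ∎

**Proof of Corollary 1.**

As in the study of iterated least squares (Lai and Robbins (1982)), we express the next input through the running mean. Let $b_n=\bar x_n-\theta_0$ and $r_n=\Delta(\bar x_n,\hat\phi_n)$. Since $\Delta$ is affine in $x$, we have $r_n^2\le Q_n(\hat\phi_n)/n$. Hence $E|r_n|\to0$ by (4.3).

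Because $x_{n+1}=\hat\gamma_n/\hat\beta_n$, we have $r_n=\hat\beta_n(\bar x_n-x_{n+1})-\beta_0b_n$. Therefore

$$(n+1)(b_{n+1}-b_n)=x_{n+1}-\bar x_n=-\frac{\beta_0b_n+r_n}{\hat\beta_n}. \tag{A.3}$$

Put $a=\beta_0/\sup_\Theta\beta\in(0,1]$, so that $a\le\beta_0/\hat\beta_n\le\beta_0/d$. For $n+1\ge\beta_0/d$, (A.3) gives

$$E|b_{n+1}|\le\Big(1-\frac a{n+1}\Big)E|b_n|+\frac{E|r_n|}{d(n+1)}.$$

Fix $\varepsilon>0$. For all large $n$ we have $E|r_n|\le ad\varepsilon$, and so

$$E|b_{n+1}|-\varepsilon\le\Big(1-\frac a{n+1}\Big)\big(E|b_n|-\varepsilon\big).$$

Since $\sum_n a/(n+1)=\infty$, it follows that $\limsup E|b_n|\le\varepsilon$. Thus $E|b_n|\to0$, and (A.3) yields $E|x_{n+1}-\theta_0|\to0$.

Finally, evaluating the quadratic form of $G(u_n,\bar x_n)$ at $(1,\theta_0)$ gives $0\le\kappa_n\le n^{-1}\sum_{i=1}^n(x_i-\theta_0)^2$. As $\mathcal E$ is bounded, the right side tends to zero in mean. ∎
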